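\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\def\wh{\widehat}\def\wt{\widetilde}\def\ol{\overline}
\def\E{\mathbb E}\def\PP{\mathbb P}\def\one{\mathbf 1}
\def\sA{\mathsf A}\def\sR{\mathsf R}\def\sG{\mathsf G}\def\wo{\mathfrak w}
\DeclareMathOperator{\Cov}{Cov}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mem}{mem}\DeclareMathOperator{\EL}{EL}
\DeclareMathOperator*{\ave}{ave}
\allowdisplaybreaks
\title{\bf Efficient Estimation with Online Survival Data\\ and Its Cost in Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Survival records that arrive in a stream often have to be summarized and then discarded. For the right-censored accelerated failure time model, Xu, Ying and Zhao gave a one-pass estimator whose variance approaches that of the Gehan estimator as its buffer grows. The Gehan estimator is in general inefficient. Under their assumptions (a fixed number $p$ of bounded covariates, regular error and censoring densities, and a nonsingular Hessian), we construct a one-pass estimator that attains the semiparametric efficiency bound. After $N$ observations it holds $p\log_2N+B_N$ bits, where $B_N\to\infty$ arbitrarily slowly. Only the state kept between observations is counted, and a clock and fresh random bits are free. We also find the best accuracy possible with $p\log_2N+B$ bits for fixed $B$. Over light-tailed classes in which the derivative of the log error hazard and the censoring hazard have H\"older smoothness $s$, the smallest worst-case loss of efficiency is $B^{-2s}$ up to powers of $\log B$. It is attained without knowing $s$. The efficient estimator comes with a consistent covariance estimate, so inference needs no resampling.
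\end{abstract}

\section{Introduction}
Registries and monitoring devices deliver survival records continually, and storage or privacy constraints may prevent an analyst from keeping them. One then needs to know how much accuracy is lost by keeping only a running summary, and how large that summary must be.

Let $T$ be a failure time, $C$ a censoring time and $X$ a $p$-vector of covariates. We observe independent copies $Z_1,Z_2,\dots$ of $Z=(\wt T,\delta,X)$, where $\wt T=T\wedge C$ and $\delta=\one\{T\le C\}$. The accelerated failure time model is
\begin{equation}\label{aft}
\log T=X^T\beta_0+\epsilon ,
\end{equation}
where $\epsilon$ is independent of $(X,C)$. The laws of $\epsilon$ and $(X,C)$ are unknown. Put $e(b)=\log\wt T-X^Tb$ and $e=e(\beta_0)$, and let $Z'$, $X'$, $e'$ refer to an independent copy. The Gehan estimator (Tsiatis, 1990; Ying, 1993; Jin et al., 2003) minimizes a sample version of the convex function
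\[
\mathcal L(b)=\E\,\delta\big[\{e'(b)-e(b)\}^+-(e'-e)^+\big].
\]
It compares all pairs of records and so needs the whole sample.

Xu, Ying and Zhao (2020) applied averaged stochastic gradient descent to this criterion, comparing records within blocks of size $k$. Their Theorem 2.1 gives a linear expansion and a normal limit. Their Theorem 2.2 shows that the efficiency relative to the Gehan estimator is at most one and equals $1-O(1/k)$. Thus one loss comes from the finite buffer, and another from the Gehan weight. The second does not vanish as $k$ grows, and it can be arbitrarily large (Section \ref{ex}). The information bound for (\ref{aft}) is classical (Ritov and Wellner, 1988; Bickel et al., 1993). The estimators of Zeng and Lin (2007) and Ding and Nan (2011) attain it, with the full sample in memory and under further smoothness conditions.

Later work on large survival data includes stochastic gradients for the Cox model (Tarkhan and Simon, 2020), divide-and-conquer weighted least squares (Su et al., 2023) and streaming censored quantile regression (Deng et al., 2025; Huang et al., 2026). Chen et al. (2026) study stochastic approximation with a growing sieve in partially linear models. Memory constraints are treated explicitly by Quan and Lin (2022) for nonparametric regression and by Wu, Wang and Deng (2026) for a mean; see also the survey of Berg, Ordentlich and Shayevitz (2023). The closest lower bound is that of Braverman, Garg and Woodruff (2020), who show that tracking a sum of $N$ random signs takes order $\log N$ bits. These papers do not give an efficient one-pass estimator for (\ref{aft}) or determine its memory cost.

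We strengthen both theorems of Xu, Ying and Zhao. Theorem \ref{main} gives their expansion and normal limit, under their assumptions, with the efficient influence function. The estimator holds $p\log_2N+B_N$ bits, for any prescribed $B_N\to\infty$. Theorem \ref{trade} replaces their relation between buffer size and efficiency by one that is optimal up to logarithms. With $B$ bits beyond $p\log_2N$, the smallest worst-case loss relative to the efficiency bound is about $B^{-2s}$ over the $s$-smooth classes defined in Section \ref{are}. The lower bound covers all online estimators, whether or not they use ranks or gradients.

The main obstacle is bias. A few bits describe the unknown densities only crudely, and plugging such a description into the efficient score can leave a bias much larger than $N^{-1/2}$. Rank comparisons have no bias, but storing one residual accurately already costs order $\log N$ bits. We write the bias as a sum of products over dyadic intervals and estimate each product from its own stretch of the stream.

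Several ingredients are borrowed. They are the adaptive Newton step (Bickel, 1982), the splitting of a quadratic functional into linear and degenerate parts (Bickel and Ritov, 1988), multilevel allocation of samples (Giles, 2008) and modular quantization (Boufounos, 2012). The lower bound tracks the conditional mean of a sum given the memory, as Braverman, Garg and Woodruff do. It combines a weak-type inequality with positivity, as in Allard (1986) and De Philippis and Rindler (2016). Its last step is modeled on proofs for the gap-Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012).

Section 2 presents the estimator and the two main theorems. Section 3 treats inference, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in the Appendix.

\section{Method}
\subsection{Estimation}\label{est}
An \emph{online estimator} has a state $\Omega_t$ in a finite set, with $\Omega_0$ fixed. The state $\Omega_t$ is a measurable function of $t$, $\Omega_{t-1}$, $Z_t$ and fresh independent randomness. The estimate $\wh\beta_t$ is a function of $t$ and $\Omega_t$. No horizon is specified. Let $\mem(N)$ be the base-2 logarithm of the largest size of the state set at times up to $N$.

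We write $\|\cdot\|$ for the Euclidean or Frobenius norm. \emph{Random rounding} moves each coordinate to an adjacent grid point in a way that preserves its mean. The construction has an integer level $m\ge4$. Put $a_m=\lceil\sqrt m\rceil$, $\Theta_m=[-a_m,a_m]^p$ and $q=2^{c_0m}$, where $c_0$ is a large integer depending only on $p$.

\paragraph{Estimating functions.}
Let $w$ be a bounded $p\times p$ matrix function that vanishes outside a window $W=[\tau_0,\tau_1)$. Put $\alpha_b(Z)=\delta\,w\{e(b)\}(X,-I_p)$ and $\gamma(Z)=(1,X^T)^T$, and define the measures
\[
\sA_b(I)=\E[\alpha_b\one\{e(b)\in I\}],\qquad \sR_b(I)=\E[\gamma\one\{e(b)\in I\}].
\]
With $\langle \sA,\sR\rangle=\iint_{u<u'}\sA(du)\sR(du')$, the weighted Gehan function is
\[
\Psi_w(b)=\E\big[\delta\,w\{e(b)\}(X-X')\one\{e(b)<e'(b)\}\big]=\langle\sA_b,\sR_b\rangle .
\]

A \emph{word} $\wo=(W,w,\wh\sA,\wh\sR)$ also specifies working versions of the two measures. The measure $\wh\sA$ has a density on $W$. The measure $\wh\sR$ has a density on $W$ and an atom at $\tau_1$. The dictionary $\mathcal W_m$ contains the words of the following form, for positive integers $J,d,v$ with $Jdv\le m$. The endpoints of $W$ lie in $2^{-v}\mathbb Z\cap[-v,v]$. On each of $J$ equal pieces of $W$, rescaled to $[0,1)$, the entries of $w$ and of both densities are polynomials of degree less than $d$. Their coefficients and the entries of the atom lie in $2^{-v}\mathbb Z\cap[-2^v,2^v]$. The dictionaries increase with $m$, and a word takes $O(m)$ bits.

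For $j\ge0$, split $W$ into $2^j$ equal half-open intervals, and let $\mathcal D_j$ consist of the pairs $(I,I')$ of their left and right halves. Add $(W,[\tau_1,\infty))$ to $\mathcal D_0$. The rectangles $I\times I'$ partition $\{(u,u'):u\in W,\ u<u'\}$. Hence
\begin{align}
\Psi_w(b)&=\E\,\ell_b(Z)+\sum_{j\ge0}\sum_{(I,I')\in\mathcal D_j}(\sA_b-\wh\sA)(I)\,(\sR_b-\wh\sR)(I'),\label{split}\\
\ell_b(Z)&=\alpha_b\,\wh\sR\big((e(b),\infty)\big)+\wh\sA\big((-\infty,e(b))\big)\gamma-\langle\wh\sA,\wh\sR\rangle.\notag
\end{align}

\paragraph{Evaluation.}
Given $b$, a word and $n$ new observations, we estimate (\ref{split}) in one register. Put
\[
\theta=\frac1{4(p+1)^2},\quad j_0=\frac{\log_2q}{\theta},\quad j_1=\lfloor\tfrac35\log_2n\rfloor,\quad k_j=q\lceil2^{2\theta j}\rceil .
\]
For $j=j_1-1,\dots,0$, in this order, take a stretch of $\lfloor(1-2^{-\theta})2^{-\theta j}n\rfloor$ observations. From it, give each pair in $\mathcal D_j$ the same number $\nu_j$ of disjoint blocks of $2k_j$ consecutive observations, with $\nu_j$ as large as possible. A block for $(I,I')$ adds
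\begin{equation}\label{block}
\nu_j^{-1}\{\ol\alpha-\wh\sA(I)\}\{\ol\gamma-\wh\sR(I')\}
\end{equation}
to the register. Here $\ol\alpha$ averages $\alpha_b\one\{e(b)\in I\}$ over the first half of the block, and $\ol\gamma$ averages $\gamma\one\{e(b)\in I'\}$ over the second half. Their summands are randomly rounded to mesh $1/q$, and only running sums are kept. In addition, each of the $n_1$ observations that follow the stretch with $j=j_0$ adds $\ell_b(Z)/n_1$ to the register.

During stretch $j$, every increment is randomly rounded to mesh $h_j$, the largest power of two not exceeding $2^{(j-j_0)^+/2}/(qn)$. After the last stretch the mesh stays at $h_0$. Let $U$ be the total of the rounded increments. The register holds this total only modulo $Q$ in each coordinate, where $Q\ge n^{-1/2}$ is a power of two. The routine returns the representative $U^\circ\in[-Q/2,Q/2)^p$.

\paragraph{Epochs.}
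An epoch turns $n$ observations into an estimate $\wt\beta$ without using earlier epochs. It begins with a calibration whose length depends only on $p$ and $m$ (Lemma \ref{cal}). This selects a word of nearly minimal estimated variance. It also returns an approximate inverse Jacobian $\sG$, a covariance estimate $\wh\Sigma$, and a \emph{center} $b\in\rho\mathbb Z^p\cap\Theta_m$ with \emph{radius} $\rho=q^{-2}$.

Let $\rho_0=q2^{-\lfloor(\log_2n)/2\rfloor}$. At radius $\rho$, the modulus $Q$ is the least power of two that is at least $8\sqrt p\,\rho$. While $\rho>\rho_0$, evaluate at $b$ with $\lceil\sqrt n/\rho\rceil$ observations, halve $\rho$, and replace $b$ by the point of $\rho\mathbb Z^p\cap\Theta_m$ nearest to $b-\sG U^\circ$. At radius $\rho_0$, evaluate with all remaining observations and set
\[
\wt\beta=b-\sG U^\circ .
\]

\paragraph{Averaging.}
A stage of level $m$ runs from a time $t_0$, which is a power of two, to time $2^mt_0$. It is divided into epochs of length $n=2^{-m}t_0$. The next stage has level $m$ or $m+1$. We store the average $V$ of the completed epoch estimates in the current stage, rounded to mesh $\rho_0/q^2$ after each update. We also store the final average $V^-$ of the preceding stage. The estimate $\wh\beta_N$ is the mean of $V$ and $V^-$, weighted by the numbers of observations they represent. It is $0$ if neither exists yet.

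Two rules keep the stored vectors close together. If the most recent stored average is farther than $2^{m+1}\rho$ from the current center, the stored averages are overwritten by the center. If an update leaves $V^-$ farther than $2^{m+1}\rho_0$ from $V$, then $V^-$ is overwritten by $V$. Both distances are in the maximum norm.

\subsection{Limiting distribution}
Let $f$, $\ol F$ and $\lambda$ be the density, survival function and hazard of $\epsilon$. Let $g(\cdot|x)$ and $\ol G(\cdot|x)$ be the density and survival function of $\log C$ given $X=x$. We assume the following.
\begin{enumerate}
\item[(A1)] $X$ is bounded and $\Cov(X)$ is nonsingular.
\item[(A2)] $f$ is bounded and Lipschitz.
\item[(A3)] $e^{-|u|}g(u|x)$ is bounded in $(u,x)$.
\item[(A4)] $\mathcal L$ has a positive definite Hessian at $\beta_0$.
\end{enumerate}
These follow from the four assumptions of Xu, Ying and Zhao. In particular, A3 holds if either $C$ or $\log C$ has a bounded conditional density.

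Put $S(u)=\PP(e\ge u)$, $\ol X(u)=\E(X|e\ge u)$ and $\Gamma(u)=\Cov(X|e\ge u)$. Let $\phi=\lambda'/\lambda$, with $\phi=0$ where $\lambda=0$. Let
\[
M(u)=\delta\one\{e\le u\}-\int_{-\infty}^u\one\{e\ge v\}\lambda(v)\,dv
\]
be the residual martingale. Integrals involving these functions are taken over $\{S>0\}$.

The assumptions allow infinite information, so we define the bound as a limit. With $E_r=\{u:|u|\le r,\ |\phi(u)|\le r,\ S(u)\ge1/r\}$, set
\[
\mathcal I_r=\int_{E_r}\phi^2\lambda S\,\Gamma\,du,\qquad
\psi^{(r)}=-\mathcal I_r^{-1}\int_{E_r}\phi\,(X-\ol X)\,dM .
\]
Lemma \ref{eff} shows that $\psi^{(r)}$ has an $L^2$ limit $\psi_*$, whose covariance is $\Sigma_*=\lim_r\mathcal I_r^{-1}$. When $\mathcal I_*=\int\phi^2\lambda S\Gamma\,du$ is finite, $\psi_*$ is the usual efficient influence function and $\Sigma_*=\mathcal I_*^{-1}$ is the semiparametric bound.

\begin{thm}\label{main}
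Let $B_N\ge0$ be any sequence tending to infinity. There is an online estimator, depending only on $p$ and $(B_N)$, with $\mem(N)\le p\log_2N+B_N$ for all $N$, such that under every law satisfying A1--A4, (i)
\begin{equation}\label{lin}
\sqrt N(\wh\beta_N-\beta_0)=N^{-1/2}\sum_{i=1}^N\psi_*(Z_i)+o_p(1),
\end{equation}
and (ii) $\sqrt N(\wh\beta_N-\beta_0)\Rightarrow N(0,\Sigma_*)$.
\end{thm}

\noindent{\bf Remark 1.} The estimator is that of Section \ref{est} with slowly increasing level. It needs no starting value, no bound on $\beta_0$, and no knowledge of the constants in A1--A4.

\subsection{Asymptotic relative efficiency}\label{are}
For a bounded weight $w$ of compact support, put
\[
H_w=\int w\lambda'S^2\Gamma\,du,\qquad \chi_w=\int wS(X-\ol X)\,dM,\qquad\psi_w=-H_w^{-1}\chi_w,
\]
the last when $H_w$ is invertible. Lemma \ref{eff} gives $\Cov(\psi_w)-\Sigma_*=\Cov(\psi_w-\psi_*)$. For $w=\one_{[-v,v)}I_p$ and $v\to\infty$, $\Cov(\psi_w)$ tends to the covariance $\Sigma_G$ of the full-sample Gehan estimator. Let $\Sigma_k$ be the covariance, on the $\sqrt N$ scale, of the estimator of Xu, Ying and Zhao. Their Theorem 2.2 states that $\Sigma_G\preceq\Sigma_k$. Therefore
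\[
\Sigma_*\preceq\Sigma_G\preceq\Sigma_k\qquad\text{for every }k\ge2 .
\]

We next fix the number of extra bits, just as they fix $k$. Define the \emph{efficiency loss} of an estimator under a law $P$ by
\[
\EL(\wh\beta,P)=\limsup_{N\to\infty}\E\min\Big\{1,\Big\|\sqrt N(\wh\beta_N-\beta_0)-N^{-1/2}\sum_{i=1}^N\psi_*(Z_i)\Big\|^2\Big\}.
\]
It vanishes exactly when (\ref{lin}) holds. For an estimator with influence function $\psi_w$, it is within constant factors of $\min[1,\tr\{\Cov(\psi_w)-\Sigma_*\}]$. So it extends excess variance to estimators that need not be asymptotically linear.

For $s>0$ and $d=\lceil s\rceil$, the $C^s$ norm bounds the derivatives of order less than $d$ and the $(s-d+1)$-H\"older constant of the last of them. Let $\lambda_x^C$ be the hazard of $\log C-x^T\beta_0$ given $X=x$. The class $\mathcal S(s,L)$ consists of the laws that satisfy A1--A4 and the following conditions.
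\begin{enumerate}
\item[(S1)] $\|X\|$, $\|\beta_0\|$, $f$, $|f'|$, $e^{-|u|}g(u|x)$ and $\|\Sigma_*\|$ are at most $L$. Also $\mathcal L(b)\ge\|b-\beta_0\|^2/L$ when $\|b-\beta_0\|\le1$.
\item[(S2)] $S$ is positive everywhere, and $\PP(|e|>u)\le L\exp(-u/L)$ for $u>0$.
\item[(S3)] For all $u$ and $x$, the $C^s$ norms of $\lambda$, $\phi$ and $\lambda_x^C$ on $[u,u+1]$ are at most $L\{1+|u|-\log S(u)\}^L$.
\end{enumerate}
The growth allowed in S3 accommodates normal, logistic and extreme-value laws for $\epsilon$ and $\log C$.

\begin{thm}\label{trade}
Let $B\ge3$.

(i) There is an online estimator, depending only on $p$ and $B$, with $\mem(N)\le p\log_2N+B$ for all $N$, such that for all $s,L>0$,
\[
\sup_{P\in\mathcal S(s,L)}\EL(\wh\beta,P)\le c\,B^{-2s}(\log B)^{c},\qquad c=c(p,s,L).
\]

(ii) Let $s>0$ and $L\ge L_0(p,s)$. Every online estimator with $\mem(N)\le p\log_2N+B$ for infinitely many $N$ satisfies
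\[
\sup_{P\in\mathcal S(s,L)}\EL(\wh\beta,P)\ge c'B^{-2s}/\log B,\qquad c'=c'(p,s)>0 .
\]
\end{thm}

On these classes, a loss of $\varepsilon$ therefore costs $\varepsilon^{-1/(2s)+o(1)}$ bits beyond $p\log_2N$ as $\varepsilon\to0$. Part (ii) also shows that Theorem \ref{main} cannot be improved: if (\ref{lin}) holds under all laws satisfying A1--A4, then $\mem(N)-p\log_2N\to\infty$.

\section{Inference}
Xu, Ying and Zhao estimate the sampling distribution by running many perturbed copies of their recursion. Here each calibration already supplies a covariance estimate. Let $\wh\Sigma_N$ be the one from the last completed calibration. It is included in the memory count.

\begin{thm}\label{inf}
Under A1--A4, the estimator of Theorem \ref{main} has $\wh\Sigma_N\to\Sigma_*$ in probability. Consequently, whenever $a^T\Sigma_*a>0$,
\[
\sqrt N\,a^T(\wh\beta_N-\beta_0)\big/(a^T\wh\Sigma_Na)^{1/2}\Rightarrow N(0,1).
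\]
\end{thm}

\section{Examples}\label{ex}
The gain over the Gehan weight can be computed exactly under proportional censoring. Let $\log C-X^T\beta_0$ be independent of $X$ with hazard $\kappa\lambda$, where $\kappa>0$. Then $S=\ol F^{1+\kappa}$ and $\Gamma=\Cov(X)$, and
\[
\Sigma_*=\frac{\Gamma^{-1}}{\int\phi^2\lambda S},\qquad
\Sigma_G=\frac{\Gamma^{-1}\int\lambda S^3}{(\int\lambda'S^2)^2},\qquad
\int\lambda S^i=\frac1{i(1+\kappa)} .
\]
For extreme-value errors, $\lambda(u)=\exp(u)$ and $\phi=1$, so $\Sigma_G=\frac43\Sigma_*$. Whatever its block size, the stochastic gradient estimator then needs asymptotically at least one third more observations for the same precision.

Next take $\lambda(u)=t\{2+\sin(\omega t)\}$ with $t=\exp(u)$, which is a periodic baseline hazard on the original time scale. The integral $\int\lambda'S^2=2(1+\kappa)\int\lambda^2S^2$ stays bounded as $\omega\to\infty$, while $\int\phi^2\lambda S$ grows like $\omega^2$. The variance ratio is therefore unbounded over the laws satisfying A1--A4.

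\section{Discussion}
Discarding the records need not cost any first-order efficiency in model (\ref{aft}). The unknown error and censoring laws do not affect the leading term $p\log_2N$ of the memory. Their smoothness governs the remaining term.

The results are asymptotic, with $p$ fixed. The calibration is an exhaustive search and the constants are large, so we make no claim about performance at practical sample sizes. The memory count excludes the clock and the workspace used while one observation is processed. Storing the clock would add $\log_2N+O(1)$ bits to the upper bounds. The exact power of $\log B$ in Theorem \ref{trade} remains open.

\appendix
\section{Appendix}
Until Section \ref{low}, $c$ denotes constants depending only on $p$, and $K$ denotes numbers of the form $2^{cm}$. Neither depends on $c_0$. The size of $\mathcal W_m$ is at most $K$, and so are the suprema and total variations of the functions in any word.

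\subsection{Population quantities}
For deterministic matrix functions $u_1,u_2$, the martingale isometry reads
\begin{equation}\label{iso}
\E\Big[\int u_1(X-\ol X)dM\Big\{\int u_2(X-\ol X)dM\Big\}^T\Big]=\int u_1\Gamma u_2^T\lambda S\,du .
\end{equation}
Note that $\lambda'\ol F^2=f'\ol F+f^2$ is bounded and that $\lambda'=\phi\lambda$ almost everywhere.

\begin{lem}\label{eff}
Under A1--A4, $\mathcal I_r$ is invertible for large $r$, and $\psi^{(r)}$ converges in $L^2$. If $w$ is bounded with compact support and $H_w$ is invertible, then $\Cov(\psi_w)=\Sigma_*+\Cov(\psi_w-\psi_*)$.
\end{lem}
\begin{proof}
The matrices $\mathcal I_r$ increase. If all are singular, they share a null vector $v\ne0$. Put $C_0=\log C-X^T\beta_0$ and
\[
\kappa(u)=\E[\{v^T(X-X')\}^2\one\{C_0>u,\ C_0'>u\}].
\]
This function is nonincreasing and right-continuous, and it is positive near $-\infty$ by A1. Let $\tau=\sup\{u:\kappa(u)>0\}$. Then $\lambda'=0$ almost everywhere on $\{u<\tau:\ol F(u)>0\}$. As $\lambda$ is locally Lipschitz there and integrable at $-\infty$, it vanishes there. Hence $\tau$ is finite and $f=0$ on $(-\infty,\tau]$.

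If $\delta=1$, then $C_0\ge\epsilon>\tau$. If also $v^T(X-X')\ne0$, then $\kappa(\tau)=0$ forces $e'\le C_0'\le\tau$ almost surely. Thus
\[
\mathcal L(\beta_0+tv)=O(|t|)\,\PP\{\epsilon\le\tau+O(|t|)\}=O(|t|^3)
\]
by A2. This contradicts A4.

For $r<r'$, (\ref{iso}) gives $\Cov(\psi^{(r)}-\psi^{(r')})=\mathcal I_r^{-1}-\mathcal I_{r'}^{-1}$, so $\psi^{(r)}$ is Cauchy. It also gives
\[
\E\,\psi_w\psi^{(r)T}=H_w^{-1}\Big(\int_{E_r}w\lambda'S^2\Gamma\,du\Big)\mathcal I_r^{-1}\to\Sigma_* .
\]
Hence $\psi_w-\psi_*$ is orthogonal to $\psi_*$.
\end{proof}

For a word $\wo$ define
\begin{align*}
\chi_{w,b}&=\alpha_b\,\sR_b\big((e(b),\infty)\big)+\sA_b\big((-\infty,e(b))\big)\gamma-2\Psi_w(b),\\
d_j(b)&=\sum_{(I,I')\in\mathcal D_j}\Big(\E[\|\alpha_b\|^2\one\{e(b)\in I\}]\,\|(\sR_b-\wh\sR)(I')\|^2\\[-2mm]
&\hspace{35mm}+\E[\|\gamma\|^2\one\{e(b)\in I'\}]\,\|(\sA_b-\wh\sA)(I)\|^2\Big),
\end{align*}
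and $D_b(\wo)=\sum_j2^{3j/2}d_j(b)$. The variable $\chi_{w,b}$ has mean zero. We shall use the bounds
\begin{equation}\label{bds}
\|X\|\le a_m,\quad\|\beta_0\|_\infty\le a_m-1,\quad f\le m,\quad|f'|\le m,\quad g(u|x)\le m\exp|u|.
\end{equation}

\begin{lem}\label{reg}
Assume (\ref{bds}). Let $\wo\in\mathcal W_m$, $b\in\Theta_m$ and $\Delta=b-\beta_0$. Then
\begin{enumerate}
\item[(a)] $\|\Psi_w(b)-H_w\Delta\|\le K\|\Delta\|^2$;
\item[(b)] $\E\|\chi_{w,b}-\chi_w\|^2\le K\|\Delta\|$;
\item[(c)] each interval occurring in $\mathcal D_j$ has mass at most $K2^{-j}$ under the law of $e(b)$ and under the variations of $\sA_b$, $\sR_b$, $\wh\sA$ and $\wh\sR$;
\item[(d)] $d_j(b)\le K4^{-j}$ and $|D_b(\wo)-D_{\beta_0}(\wo)|\le K\|\Delta\|^{1/6}$.
\end{enumerate}
\end{lem}
\begin{proof}
We repeatedly use the fact that translating a function by $h$ changes it in $L^1$ by at most $|h|$ times its total variation.

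(a) Put $t=X^T\Delta$ and $t'=X'^T\Delta$. Conditioning on $(X,X')$ and symmetrizing gives
\begin{equation}\label{sym}
\Psi_w(b)=\tfrac12\E\int\varpi_b(u)\{f(u+t)\ol F(u+t')-f(u+t')\ol F(u+t)\}\,du,
\end{equation}
where $\varpi_b(u)=w(u)(X-X')\ol G(u+X^Tb|X)\ol G(u+X'^Tb|X')$. This function is supported in $[-m,m]$, and its supremum and variation are at most $K$. Also $\int\|\varpi_b-\varpi_{\beta_0}\|\le K\|\Delta\|$.

With $\varpi_b$ held fixed, $\int\varpi_b(u)f(u+t)\ol F(u+t')du$ has a $K$-Lipschitz gradient in $(t,t')$. For the $t'$-derivative this follows from A2. For the $t$-derivative, write it as $\int\varpi_b(u-t)\ol F(u-t+t')f'(u)du$ and use the translation bound. Expand at $t=t'=0$. The linear term of the braces in (\ref{sym}) is $(t-t')\lambda'\ol F^2$. Replacing $\varpi_b$ by $\varpi_{\beta_0}$ in that term gives $H_w\Delta$.

(b) At $b=\beta_0$ we have $\Psi_w=0$. The first two terms of $\chi_{w,\beta_0}$ are $\delta w(e)S(e)\{X-\ol X(e)\}$ and $-\int_{-\infty}^ewS(X-\ol X)\lambda\,du$. So $\chi_{w,\beta_0}=\chi_w$. The kernel defining $\Psi_w(b)$ is bounded by $K$. Between $\beta_0$ and $b$ it changes by at most $K\|\Delta\|$ in $L^1$, because $w$ has bounded variation and $\PP(|\epsilon-e'|\le h)\le2mh$. Since $\chi_{w,b}$ is the centered sum of the two conditional expectations of this kernel, (b) follows.

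(c) Given $X$, the density of $\log\wt T$ at $y$ is at most $m+m\exp|y|$. So the conditional density of $e(b)$ is at most $K$ on $[-m,m]$.

(d) The first bound follows from (c). Each expectation and mass in $d_j(b)$ is $K$-Lipschitz in $b$ by the translation bound. The difference of the two series is therefore at most $K\sum_j\min(2^{-j/2},2^{5j/2}\|\Delta\|)\le K\|\Delta\|^{1/6}$.
\end{proof}

The approximation error of the dictionary is
\[
\mathcal E_m(P)=\min\big\{\E\|\psi_w-\psi_*\|^2+D_{\beta_0}(\wo):\ \wo\in\mathcal W_m,\ \|H_w-I_p\|\le\tfrac14\big\},
\]
with $\min\emptyset=\infty$. It is nonincreasing in $m$. Let $\mathcal P_m$ be the set of laws that satisfy A1--A4, (\ref{bds}), $\mathcal E_m(P)<\infty$ and
\begin{equation}\label{ident}
\max_{\wo\in\mathcal W_m}\|\Psi_w(b)\|\ge\|b-\beta_0\|/m\qquad(b\in\Theta_m).
\end{equation}

\begin{lem}\label{app}
(a) If $P$ satisfies A1--A4, then $\mathcal E_m(P)\to0$, and $P\in\mathcal P_m$ for all large $m$.

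(b) There is $c_1=c_1(p,s,L)$ such that, for $m\ge c_1$, every $P\in\mathcal S(s,L)$ lies in $\mathcal P_m$ and has $\mathcal E_m(P)\le m^{-2s}(\log m)^{c_1}$.
\end{lem}
\begin{proof}
\emph{Approximation in (a).} The bounded weight $w=\mathcal I_r^{-1}\phi\one_{E_r}/S$ has $H_w=I_p$ and $\psi_w=\psi^{(r)}$. On a fixed window, $H_w$ and $\chi_w$ are continuous in $w\in L^2(du)$. So there are dyadic step weights with $H_w$ arbitrarily close to $I_p$ and $\psi_w$ arbitrarily close to $\psi_*$.

Fix such a weight. Choose dyadic step densities and an atom for $\wh\sA,\wh\sR$ within $\eta$ of the true densities in $L^2(W)$ and of $\sR_{\beta_0}([\tau_1,\infty))$. The Cauchy--Schwarz inequality gives $d_j(\beta_0)=O(4^{-j}\eta^2)$, so $D_{\beta_0}=O(\eta^2)$. This word lies in $\mathcal W_m$ for large $m$.

\emph{Approximation in (b).} Let $J$ be large. Here $\lesssim$ hides constants and powers of $\log J$ that depend only on $(p,s,L)$. Take $v$ to be a large multiple of $\log J$. By S2 and S3, we can choose $\tau_0,\tau_1\in2^{-v}\mathbb Z\cap[-v,v]$ with
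\[
\PP(e<\tau_0)\le J^{-4s},\qquad J^{-4s}/2\le S(\tau_1)\le J^{-4s}.
\]
Since $S(e)$ is uniform on $(0,1)$, S2 and S3 bound $\E\phi(e)^4$. Thus $\mathcal I_*$ is bounded, and $\E[\phi(e)^2\one\{e\notin W\}]\lesssim J^{-2s}$.

Consider one of the $J$ pieces of $W$, with left endpoint $u_0$. Its length is $\lesssim1/J$, and on it $\lambda$, $\phi$ and $\lambda_x^C$ have $C^s$ norms $\lesssim1$. The function $\exp\{-\int_{u_0}^u(\lambda+\lambda_x^C)\}$ then lies in $[1/2,1]$ and has $C^s$ norm $\lesssim1$. Averaging over $x$ shows that $S$, $S\ol X$ and the density of $\sR_{\beta_0}$ have norms $\lesssim S(u_0)$. Hence $w_*=\Sigma_*\phi/S$ has norm $\lesssim1/S(u_0)$. The density of $\sA_{\beta_0}$ for this weight is $\Sigma_*\phi\lambda(\ol X,-I_p)$, which has norm $\lesssim1$.

Take Taylor polynomials of degree less than $d=\lceil s\rceil$ on each piece, and round their coefficients and the atom to mesh $2^{-v}$. We obtain a word with $\|w-w_*\|\lesssim J^{-s}/S$ on $W$. For $(I,I')\in\mathcal D_j$ with common endpoint $u$, it satisfies
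\begin{gather*}
\|(\sA_{\beta_0}-\wh\sA)(I)\|\lesssim2^{-j}J^{-s},\qquad\|(\sR_{\beta_0}-\wh\sR)(I')\|\lesssim2^{-j}J^{-s}S(u),\\
\E[\|\alpha_{\beta_0}\|^2\one\{e\in I\}]\lesssim2^{-j}/S(u),\qquad\PP(e\in I')\lesssim2^{-j}.
\end{gather*}
Therefore $d_j(\beta_0)\lesssim4^{-j}J^{-2s}$ and $D_{\beta_0}\lesssim J^{-2s}$. By (\ref{iso}), $\E\|\chi_w+\psi_*\|^2\lesssim J^{-2s}$ and $H_w-I_p=-\E\{(\chi_w+\psi_*)\psi_*^T\}\mathcal I_*$. So $\|H_w-I_p\|\lesssim J^{-s}$ and $\E\|\psi_w-\psi_*\|^2\lesssim J^{-2s}$. The constraint $Jdv\le m$ permits $J$ of order $m/\log m$.

\emph{Membership in $\mathcal P_m$.} Choose $m_0$ such that (\ref{bds}) holds and $\mathcal E_{m_0}<\infty$. By Lemma \ref{reg}(a), some word in $\mathcal W_{m_0}$ has $\|\Psi_w(b)\|\ge\|b-\beta_0\|/2$ on a ball around $\beta_0$ whose radius depends only on $p$ and $m_0$.

The gradient $\nabla\mathcal L$ is $\Psi_w$ for $w\equiv I_p$, and it vanishes at $\beta_0$ by (\ref{sym}). By A4 and convexity, its norm is bounded away from zero outside the ball. The weight $\one_{[-m,m)}I_p$ occurs in $\mathcal W_m$. Its function $\Psi_w(b)$ differs from $\nabla\mathcal L(b)$ by $O[\PP\{|e(b)|\ge m\}]$, which tends to zero uniformly on $\Theta_m$. Since $\Theta_m$ has diameter $o(m)$, (\ref{ident}) holds for large $m$. By S1 and S2, all these bounds are uniform on $\mathcal S(s,L)$.
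\end{proof}

\subsection{One epoch}
\begin{lem}\label{cal}
There is a calibration routine, whose numbers of observations and states depend only on $(p,m,q)$, with the following property. For every $P\in\mathcal P_m$, with probability at least $1-1/q$,
\begin{gather*}
\|b-\beta_0\|_\infty\le q^{-2},\qquad\|H_w-I_p\|\le\tfrac12,\qquad\|\sG-H_w^{-1}\|\le q^{-2},\\
\E\|\psi_w-\psi_*\|^2+D_{\beta_0}(\wo)\le\mathcal E_m(P)+1/q,\qquad\|\wh\Sigma-\Cov(\psi_w)\|\le1/q .
\end{gather*}
Here the moments are computed with the selected word held fixed. The output $(\wo,\sG,\wh\Sigma)$ takes at most $(Kq)^c$ values, and $\|\sG\|_{\rm op}\le3$ always.
\end{lem}
\begin{proof}
Let $\eta$ be a small power of $1/4$. For each word and each $b\in\eta\mathbb Z^p\cap\Theta_m$, take a separate finite sample. For each observation, store rounded values of $\alpha_b$ and $\gamma$, and record the cell of $e(b)$ in a fine dyadic partition of $W$, with two extra cells for its complement.

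The quantities $\Psi_w(b)$, $\Cov(\chi_{w,b})$ and $d_j(b)$ are polynomials in expectations of bounded kernels of at most three observations. By Lemma \ref{reg}(c), comparing cells instead of residuals changes these expectations arbitrarily little if the partition is fine enough. By Lemma \ref{reg}(d), the series $D_b$ can be truncated uniformly. Average the kernels over disjoint triples. Chebyshev's inequality and a union bound show that, with samples of a fixed size, all of $\Psi_w(b)$, $\Cov(\chi_{w,b})$ and $D_b(\wo)$ are estimated within $\eta$ with probability at least $1-1/q$.

Let $\check b$ minimize the estimate of $\max_{\wo}\|\Psi_w(b)\|$ over the grid. Then $\|\check b-\beta_0\|\le K\eta$ by (\ref{ident}) and Lemma \ref{reg}(a). Difference quotients at $\check b$ with step $\sqrt\eta$ estimate every $H_w$ within $K\sqrt\eta$. The estimates at $\check b$ give $\Cov(\chi_w)$ and $D_{\beta_0}(\wo)$ within $K\eta^{1/6}$.

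Among the words whose estimated $H_w$ is within $1/3$ of $I_p$, minimize the estimate of $\E\|\psi_w\|^2+D_{\beta_0}(\wo)$. By Lemma \ref{eff}, this criterion differs from the one in $\mathcal E_m$ by the constant $\tr\Sigma_*$. Take $\eta$ small enough, round $\check b$ to mesh $q^{-2}$, and round the two matrix estimates to mesh $q^{-2}/p$. If no word qualifies, or if $\|\sG\|_{\rm op}>3$ or $\|\wh\Sigma\|>K$, return a fixed default.
\end{proof}

\begin{lem}\label{eva}
Assume (\ref{bds}). Let $b\in\Theta_m$ and $\wo\in\mathcal W_m$, and let $n$ exceed a threshold depending only on $(p,m,q)$. Given $b$ and $\wo$, the evaluation routine uses at most $(Kq)^c(nQ)^p$ states. Moreover $\|\E U-\Psi_w(b)\|\le Kn^{-3/5}$, and
\[
\E\Big\|U-\E U-n^{-1}\sum_{i=1}^n\chi_{w,b}(Z_i)\Big\|^2\le\{cD_b(\wo)+K/q\}/n .
\]
In particular, $\E\|U-\Psi_w(b)\|^2\le K/n$.
\end{lem}
\begin{proof}
Since $\frac35(1+3\theta)<1$, for large $n$ and all $j<j_1$ we have $\nu_j\ge1$ and $1/\nu_j\le c\,k_j2^{(1+\theta)j}/n$. Also $n_1\ge(1-1/q)n$.

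\emph{Memory.} A block uses $(p+1)^2$ running sums, each with at most $Kqk_j$ values. Together they have at most $(Kq)^c2^{j/2}$ states. The meshes satisfy $h_j\le n^{-7/10}\le Q$, so they divide $Q$. They decrease as the routine proceeds, so a change of mesh needs no rounding. The register has $(Q/h_j)^p\le(2qnQ)^p2^{-(j-j_0)^+/2}$ states. Multiply the two counts and use $2^{j_0}=q^{1/\theta}$.

\emph{Mean.} Random rounding preserves means, and the two halves of a block are independent. So $\E U$ equals (\ref{split}) without the terms with $j\ge j_1$. These total at most $K2^{-j_1}$ by Lemma \ref{reg}(c).

\emph{Linear part.} Up to a constant, $\chi_{w,b}-\ell_b$ equals
\[
\sum_j\sum_{(I,I')\in\mathcal D_j}\big[\alpha_b\one\{e(b)\in I\}(\sR_b-\wh\sR)(I')+(\sA_b-\wh\sA)(I)\gamma\one\{e(b)\in I'\}\big].
\]
For each $j$, at most two summands are nonzero. The $j$th inner sum thus has second moment at most $2d_j(b)$. By the Minkowski and Cauchy--Schwarz inequalities, $\tr\Cov(\chi_{w,b}-\ell_b)\le cD_b$. The averages of $\chi_{w,b}$ over $n_1$ and over all $n$ observations differ in mean square by at most $K(1/n_1-1/n)\le K/(qn)$.

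\emph{Products.} If independent factors have means $m_1,m_2$ and total variances $v_1,v_2$, their product has total variance at most $v_1\|m_2\|^2+v_2\|m_1\|^2+v_1v_2$. For the first factor in (\ref{block}),
\[
k_jv_1\le\E[\|\alpha_b\|^2\one\{e(b)\in I\}]+K2^{-j}/q^2\le K2^{-j},
\]
and the same holds for the second factor with $\gamma$ and $I'$. The blocks are independent, so the sum of all terms (\ref{block}) has variance at most
\[
\frac cn\sum_j2^{(1+\theta)j}\big\{d_j(b)+K4^{-j}/q^2+K2^{-j}/k_j\big\}\le\frac{cD_b+K/q}n .
\]

\emph{Register rounding.} These errors are martingale differences. Rounding a scalar $y$ to mesh $h$ adds variance at most $h\min(h,|y|)$. After stretch $j_0$ there are at most $2n$ increments, which add at most $c/(q^2n)$. In a stretch with $j\ge j_0$, the expected absolute increments total at most $K2^{-j}$. They add variance at most $K2^{-j}h_j\le K2^{-j/2}/(qn)$. Summing over $j$ completes the proof.
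\end{proof}

\begin{lem}\label{epo}
Let $c_0$ be large, $P\in\mathcal P_m$ and $n\ge n_0(p,m,q)$. There is a vector $r$, depending only on the data and randomization of the epoch, with
\[
\E r=0,\qquad\E\|r\|^2\le\{c\,\mathcal E_m(P)+K/q\}/n,
\]
such that the following holds with probability at least $1-K/q$. Every center satisfies $\|b-\beta_0\|_\infty\le\rho$, the estimate satisfies $\|\wt\beta-\beta_0\|\le\rho_0/4$, and
\[
\Big\|\wt\beta-\beta_0-n^{-1}\sum_{i=1}^n\psi_*(Z_i)-r\Big\|\le\frac K{q\sqrt n}.
\]
Apart from its center, the epoch always uses at most $(Kq)^cn^{p/2}$ states.
\end{lem}
\begin{proof}
We have $q\le\sqrt n\rho_0\le2q$. The steps with $\rho>\rho_0$ use at most $2n/q$ observations. So, for large $n$, the final step has $n'\ge(1-3/q)n$ observations. In each step, the sample size times $Q^2$ is at least one, and the sample size times $Q$ is at most $cq\sqrt n$. Lemma \ref{eva} then gives the memory bound. The calibration uses fewer than $n^{p/2}$ states when $n$ is large.

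Suppose that the calibration succeeded and that $\|b-\beta_0\|_\infty\le\rho\le q^{-2}$. By Lemma \ref{reg}(a), $\|\Psi_w(b)\|\le2\sqrt p\rho$ and
\begin{equation}\label{newt}
\|b-\beta_0-\sG\Psi_w(b)\|\le Kq^{-2}\rho\le\rho/8 .
\end{equation}
If $\|U-\Psi_w(b)\|\le\rho/24$, then $U^\circ=U$ and $\|b-\sG U^\circ-\beta_0\|\le\rho/4$. The next center is then within $\rho/2$ of $\beta_0$ in the maximum norm. By Chebyshev's inequality, this step fails with conditional probability at most $K/(\sqrt n\rho)$. These probabilities sum to at most $K/q$.

Let $\mathcal G$ be the event that everything before the final step succeeds. Write $\PP_n$ for the average over the epoch and $\PP_{n'}$ for the average over the final step. Let $\E'$ denote expectation given everything before that step. With $b$ and $U$ from the final step, set
\[
r=-\one_{\mathcal G}\{\sG(U-\E'U)+\PP_{n'}\psi_*\}+(\PP_{n'}-\PP_n)\psi_* .
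\]
Then $\E r=0$. The expression in braces equals
\[
\sG(U-\E'U-\PP_{n'}\chi_{w,b})+\PP_{n'}(\sG\chi_{w,b}+\psi_*).
\]
Take $n$ so large that $\rho_0^{1/6}\le1/q$. On $\mathcal G$, Lemmas \ref{reg}, \ref{cal} and \ref{eva} bound the conditional second moment of each term by $(c\mathcal E_m+K/q)/n$. The last term of $r$ has second moment at most $K/(qn)$, because $\tr\Sigma_*\le K$ by Lemma \ref{eff}.

When all steps succeed, the remainder in the statement equals $b-\beta_0-\sG\E'U$. It is at most $K/(q\sqrt n)$ by (\ref{newt}) and the bias bound in Lemma \ref{eva}.
\end{proof}

\subsection{Proofs of Theorems \ref{main}, \ref{trade}(i) and \ref{inf}}
Suppose that every epoch is at least as long as Lemma \ref{epo} requires. Before the first stage, the estimator has a single state.

\emph{Memory.} The most recent average lies within distance one of $\Theta_m$, on a grid of mesh $\rho_0/q^2$. The grids of successive stages are nested. So this average has at most $(Kq)^cn^{p/2}$ values. Given it, the overwriting rules leave at most $(Kq)^c$ values for the other average and the center. If no average exists yet, the center has at most $Kn^{p/2}$ values. The rest of the epoch and $\wh\Sigma_N$ contribute a factor $(Kq)^cn^{p/2}$. Hence, at level $m$,
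\begin{equation}\label{mem}
\mem(N)\le p\log_2N+c_2m,\qquad c_2=c_2(p,c_0).
\end{equation}

\emph{Error.} Let $N$ lie in a stage of level $m$ that follows a stage of level $m^-\in\{m-1,m\}$. Let $P\in\mathcal P_m\cap\mathcal P_{m^-}$. The two stages contain at most $2\cdot4^m$ epochs, each of length at least $8^{-m}N$, and both have $q\ge2^{c_0m/2}$. Fix $c_0$ large enough that all these epochs satisfy the conclusions of Lemma \ref{epo} with probability at least $1-2^{-m}$.

On this event, each running average stays within half of its own stage's $\rho_0$ from $\beta_0$, since rounding adds at most $4^m\rho_0/q^2$. The earlier value of $\rho_0$ is at most $2^m$ times the current one. So neither overwriting rule affects the averages of these two stages, whatever happened before them.

Let $N'$ be the number of observations represented in $\wh\beta_N$. Then $N-N'\le3\cdot2^{-m}N$. On the event above, $\wh\beta_N-\beta_0$ is the sum of three terms.
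\begin{itemize}
\item The first is the average of $\psi_*$ over these $N'$ observations. It differs from the average over all $N$ by $(1/N'-1/N)\tr\Sigma_*$ in mean square.
\item The second is the size-weighted mean of the vectors $r$. They are independent and centered, so its second moment is at most $(c\mathcal E_{m^-}+K2^{-c_0m/2})/N'$.
\item The third collects the remainders and rounding errors. Its norm is at most $K2^{-c_0m/2}/\sqrt N$.
\end{itemize}
For $c_0$ large enough, we conclude that
\begin{equation}\label{orc}
\E\min\Big\{1,\Big\|\sqrt N(\wh\beta_N-\beta_0)-N^{-1/2}\sum_{i\le N}\psi_*(Z_i)\Big\|^2\Big\}\le c\big\{\mathcal E_{m^-}(P)+(1+\tr\Sigma_*)2^{-m}\big\}.
\end{equation}

For Theorem \ref{trade}(i), keep the level fixed at $m=\lfloor B/c_2\rfloor$ and start late enough. Then apply (\ref{mem}), (\ref{orc}) and Lemma \ref{app}(b). For bounded $B$ the claim is trivial, since $\EL\le1$; if $m<4$, use the constant estimator.

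For Theorem \ref{main}, enter a level $m$ only when its epochs are long enough and $B_N\ge c_2m$ at all later times. Raise the level at the first stage boundary where this is allowed. The schedule does not depend on $P$, and $m\to\infty$. By Lemma \ref{app}(a), the right side of (\ref{orc}) tends to zero. This proves (i), and (ii) follows from the central limit theorem.

Finally, Lemmas \ref{eff} and \ref{cal} give $\|\wh\Sigma-\Sigma_*\|\le\mathcal E_m(P)+2/q$ with probability at least $1-1/q$. Theorem \ref{inf} follows by Slutsky's lemma. \qed

\subsection{Proof of Theorem \ref{trade}(ii)}\label{low}
We first show that a nearly efficient estimator must spend about $N^{p/2}$ states on a running sum, for each of about $N^{p/2}$ distinguishable values of $\beta_0$. This leaves about $B$ bits to describe the error law or the recent observations. We then show that so few bits force a loss.

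Two published results are used. Let $\mathsf g_v$ be the $N(0,vI_p)$ density.
\begin{itemize}
\item For $F\in L^1\cap L^2(\mathbb R\times\mathbb R^p)$, the parabolic singular integral $\mathsf T_{il}F(v)=\partial_i\partial_l\int_{-\infty}^v\mathsf g_{v-u}*F(u)\,du$ satisfies $\mathrm{vol}\{|\mathsf T_{il}F|>y\}\le c_p\|F\|_1/y$ for all $y>0$ (Fabes and Rivi\`ere, 1966).
\item If $F$ is convex and $1$-Lipschitz on $\mathbb R^J$ and $\eta$ is uniform on $\{-1,1\}^J$, then $\PP\{|F(\eta)-\mathrm{med}\,F|>y\}\le4\exp(-y^2/16)$ (Talagrand, 1995).
\end{itemize}
Let $\mathcal T$ be the set of integers in $(N/2,3N/4]$, and let $\ave$ denote the average over $t\in\mathcal T$.

\begin{lem}\label{spr}
Let $\xi_t=\xi(Z_t)$ have mean zero, covariance $I_p$ and norm at most $c_\xi$. For any online estimator, put $R_t=\sum_{i\le t}\xi_i$, $\mu_t=\E(R_t|\Omega_t)$ and $v_t=\E\|R_t-\mu_t\|^2$.

(a) For $t<t'$, we have $\E\|\mu_t+R_{t'}-R_t-\mu_{t'}\|^2=v_{t'}-v_t$.

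(b) For each $a>0$ there are $\vartheta_0,\sigma_0,N_0>0$, depending only on $(a,p,c_\xi)$, with the following property. If $N\ge N_0$ and $v_N\le\vartheta_0N$, then for all Borel sets $E_t$,
\[
\ave\PP(\mu_t\in E_t)\le a+c_pN^{-p/2}\ave\mathrm{vol}(E_t^+),
\]
where $E_t^+$ is the $\sigma_0$-neighborhood of $E_t$.
\end{lem}
\begin{proof}
(a) The vector $R_t-\mu_t$ has conditional mean zero given $\Omega_t$ and all later data and randomization. It is therefore orthogonal to $\mu_t+R_{t'}-R_t-\mu_{t'}$. The sum of these two vectors is $R_{t'}-\mu_{t'}$.

(b) In this proof $c$ depends on $p$ and $c_\xi$. Put $z_t=\mu_{t-1}+\xi_t-\mu_t$. Then $\E(z_t|\Omega_t)=0$, and $\sum_{t\le N}\E\|z_t\|^2=v_N$ by (a). For $\sigma\ge1$, let $\varrho_t(x)=\E\,\mathsf g_{\sigma^2}(x-\mu_t)$. Expand both sides of
\[
\E\,\mathsf g_{\sigma^2}(x-\mu_{t-1}-\xi_t)=\E\,\mathsf g_{\sigma^2}(x-\mu_t-z_t)
\]
to second order, in $\xi_t$ and $z_t$ respectively. The first-order terms have mean zero. We obtain $\varrho_t-\varrho_{t-1}=\sum_{i,l}\partial_i\partial_lF_{il,t}$, where
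\[
F_{il,t}(x)=\E\int_0^1(1-u)\big\{\xi_{ti}\xi_{tl}\,\mathsf g_{\sigma^2}(x-\mu_{t-1}-u\xi_t)-z_{ti}z_{tl}\,\mathsf g_{\sigma^2}(x-\mu_t-uz_t)\big\}du .
\]
A shift by $y$ changes $\mathsf g_{\sigma^2}$ by at most $\|y\|/\sigma$ in $L^1$. Hence
\[
\|F_{il,t}-\tfrac12\one_{i=l}\varrho_{t-1}\|_1\le c/\sigma+\E\|z_t\|^2,\qquad\|\varrho_t-\varrho_{t-1}\|_1\le(c+\E\|z_t\|)/\sigma .
\]

Interpolate $\varrho$ linearly in time. Put $F_{il}(v)=F_{il,t}-\frac12\one_{i=l}\varrho_v$ for $t-1<v\le t\le N$, and $F_{il}=0$ outside $(0,N]$. With $\vartheta_0=1/\sigma=\varsigma^2$, the space-time norm satisfies $\|F_{il}\|_1\le c\varsigma^2N$. On $[0,N]$ we have $\partial_v\varrho=\frac12\sum_i\partial_i^2\varrho+\sum_{i,l}\partial_i\partial_lF_{il}$. Duhamel's formula gives
\[
\varrho_v=\mathsf g_{\sigma^2+v}+\sum_{i,l}\mathsf T_{il}F_{il}(v).
\]

Let $y=\varsigma N^{-p/2}$. By the weak-type inequality, $|\varrho_v-\mathsf g_{\sigma^2+v}|>y$ only on a space-time set of volume at most $c\varsigma N^{1+p/2}$. Take $N\ge\sigma^2$ and $v\in[N/4,N]$. Because $\varrho_v\ge0$, the function $(\mathsf g_{\sigma^2+v}-\varrho_v)^+$ is at most $cN^{-p/2}$ on that set, and at most $(y\,\mathsf g_{\sigma^2+v})^{1/2}$ off it. Both densities integrate to one, so
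\[
\int_{N/4}^N\|\varrho_v-\mathsf g_{\sigma^2+v}\|_1\,dv\le c\sqrt\varsigma N .
\]
Together with the bound on $\|\varrho_t-\varrho_{t-1}\|_1$, this yields
\[
\ave\int_{E_t^+}\varrho_t\le c\sqrt\varsigma+c_pN^{-p/2}\ave\mathrm{vol}(E_t^+).
\]
For $\sigma_0=2\sigma\sqrt p$, the left side is at least $\frac34\ave\PP(\mu_t\in E_t)$. Take $\sigma$ large.
\end{proof}

From now on $a=10^{-3}$. The letters $c,c_3,c_4,\dots$ denote positive constants that depend only on $p$ and $s$.

\paragraph{Step 1: a family of laws.}
Fix a smooth function $\kappa$ with compact support in $(0,1)$ and $\sup|\kappa'|>1$. Let $\lambda_0$ be the standard logistic hazard. For a large integer $J$ and $\eta\in\{-1,1\}^J$, put
\[
\lambda_\eta(u)=\lambda_0(u)\exp\Big\{J^{-s-1}\sum_{j=1}^J\eta_j\kappa(Ju-j+1)\Big\}.
\]
Under $P_{\beta,\eta}$, the coefficient is $\beta\in[0,1]^p$, and three variables are independent: $X$ is uniform on $\{-1,1\}^p$, $\epsilon$ has hazard $\lambda_\eta$, and $\log C-X^T\beta$ is standard logistic.

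Then $(e,\delta)$ is independent of $X$. Its density is within a factor $\exp(cJ^{-s-1})$ of the density for $\lambda_0$. We have $\ol X=0$ and $\Gamma=I_p$. With $\phi_\eta=\lambda_\eta'/\lambda_\eta$ and $\iota_\eta=\E\{\delta\phi_\eta(e)^2\}\in[1/c,c]$,
\[
\psi_*=\iota_\eta^{-1}X\zeta_\eta(e,\delta),\qquad\zeta_\eta(e,\delta)=\lambda_\eta(e)-\delta\phi_\eta(e).
\]

All these laws lie in $\mathcal S(s,L_0)$ for some $L_0(p,s)$. Indeed, the $C^s$ norms and the tails are bounded uniformly in $J$ and $\eta$. The Hessian of $\mathcal L$ at $b$ is $\E[(X-X')(X-X')^Tf_1\{(X-X')^T(b-\beta)\}]$, where $f_1$ is the subdensity of $e-e'$ on $\{\delta=1\}$. This subdensity is continuous and uniformly bounded below on compact sets.

\paragraph{Step 2: reduction to a mean square error.}
Let $\ell$ be any number larger than the supremum in the theorem. We may assume that $\ell$ is below a small constant. Let $\mathcal A_t(\beta)$ be the set of states at time $t$ whose estimate is within $c_3/\sqrt t$ of $\beta$. For $c_3$ large, Chebyshev's inequality gives $P_{\beta,\eta}\{\Omega_t\notin\mathcal A_t(\beta)\}\le a$ for every $(\beta,\eta)$ and all large $t$.

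If $\mem(N)\le p\log_2N+B$ and $N/2<t\le N$, then $\int|\mathcal A_t(\beta)|\,d\beta\le c2^BN^{p/2}$. By Fatou's lemma, there are a point $\beta\in[0,1]^p$ and infinitely many $N$ with
\begin{equation}\label{few}
N^{-1}\sum_{N/2<t\le N}|\mathcal A_t(\beta)|\le c2^BN^{p/2}.
\end{equation}
Fix this $\beta$, and take such an $N$ as large as needed for the given $J$ and $\ell$. The sets $\mathcal A_t=\mathcal A_t(\beta)$ do not depend on $\eta$.

Under each $P_{\beta,\eta}$, apply Lemma \ref{spr} to the bounded variable $\xi=\iota_\eta^{1/2}\psi_*$. To bound $v_N$, predict $R_N/\sqrt N$ by the projection of $(\iota_\eta N)^{1/2}(\wh\beta_N-\beta)$ onto the ball of radius $y\ge1$ about the origin. The projection is a contraction, so Hoeffding's inequality gives $v_N/N\le c\exp(-y^2/c)+cy^2\ell$. Therefore
\[
v_N\le\vartheta N,\qquad\vartheta=c\,\ell\log(1/\ell)\le\vartheta_0 .
\]

Now draw $t$ uniformly from $\mathcal T$ and $\eta$ uniformly from $\{-1,1\}^J$, independently, and generate the stream from $P_{\beta,\eta}$. Put $Y=\mu_t+R_{t+J}-R_t-\mu_{t+J}$, where the $\mu$'s are computed under the drawn $\eta$. By Lemma \ref{spr}(a),
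\begin{equation}\label{up}
\E\|Y\|^2\le5J\vartheta .
\end{equation}
We shall prove that $\E\|Y\|^2\ge J^{1-2s}/c$ when $J=\lceil c_4B\rceil$ and $c_4$ is large.

\paragraph{Step 3: the hidden signs.}
Consider the observations $t+1,\dots,t+J$. For each $j$, select the first of them, if any, with $\delta=1$ and $|\kappa'(Je-j+1)|\ge1$. Let $J'$ be the number selected. Each observation qualifies for a given $j$ with probability at least $1/(cJ)$. Changing one observation changes $J'$ by at most one. So, given $\eta$, the mean of $J'$ is at least $2c_5J$ and its variance is at most $J$. Thus $J'\ge c_5J$ with probability at least $1-a$ for large $J$.

Let $\mathbf x\in\{-1,1\}^{J'}$ list the first covariates of the selected observations. Let $O$ consist of all residuals, censoring indicators and remaining covariates in the block. Put $\mathcal H=(t,\Omega_t,O,\Omega_{t+J})$.

Given $(t,\eta,\Omega_t,O)$, the vector $\mathbf x$ is uniform. Given $(t,\Omega_t,O,\mathbf x)$, the law of $\Omega_{t+J}$ does not involve $\eta$. Hence $\mathbf x$ and $\eta$ are conditionally independent given $\mathcal H$. Write $\pi(\cdot|\cdot)$ for conditional probabilities evaluated at the realized values. Then $\pi(\Omega_{t+J}|t,\eta,\Omega_t,O)=\pi(\Omega_{t+J}|t,\Omega_t,O)$, and Bayes' formula gives
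\begin{equation}\label{bayes}
\pi(\eta|\mathcal H)\le c\,2^{-J}\frac{\pi(\Omega_t|t,\eta)}{\pi(\Omega_t|t)},\qquad
\pi(\mathbf x|\mathcal H)\le\frac{2^{-J'}}{\pi(\Omega_{t+J}|t,\eta,\Omega_t,O)} .
\end{equation}
The first bound uses that the densities of $O$ for different $\eta$ differ by a factor at most $\exp(cJ^{-s})$.

\paragraph{Step 4: the states reveal little about $\eta$ or $\mathbf x$.}
For given $t$ and $\eta$, fewer than $N^{p/2}/c_6$ states have probability above $c_6N^{-p/2}$. Apply Lemma \ref{spr}(b) to the values of $\mu_t$ at these states. For $c_6$ large, it shows that $\pi(\Omega_t|t,\eta)\le c_6N^{-p/2}$ except with probability $2a$.

Each of the following three events has probability at most $a$: that $\Omega_t\notin\mathcal A_t$; that $|\mathcal A_t|>c2^BN^{p/2}$, by (\ref{few}); and that $\Omega_t\in\mathcal A_t$ with $\pi(\Omega_t|t)<a/|\mathcal A_t|$. By (\ref{bayes}),
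\begin{equation}\label{eta}
\pi(\eta|\mathcal H)\le c2^{B-J}\quad\text{except with probability }5a .
\end{equation}

Next, (\ref{up}) gives $\|\mu_{t+J}-\mu_t\|\le c_7\sqrt J$ except with probability $a$. For $x\in\mathbb R^p$, list the states in $\mathcal A_{t+J}$ that have positive probability under $\eta$ and whose value of $\mu_{t+J}$ is within $c_7\sqrt J$ of $x$. Let $E_t$ be the set of $x$ whose list has more than $\Lambda$ members. Every point of $E_t^+$ lies in more than $\Lambda$ of the balls of radius $c_7\sqrt J+\sigma_0$ about these values. So
\[
\mathrm{vol}(E_t^+)\le c|\mathcal A_{t+J}|J^{p/2}/\Lambda .
\]
Take $\Lambda=c_82^BJ^{p/2}$ with $c_8$ large. Lemma \ref{spr}(b) and (\ref{few}) give $\PP(\mu_t\in E_t)\le2a$.

Thus, except with probability $4a$, the state $\Omega_{t+J}$ belongs to a list of size at most $\Lambda$ that is determined by $(t,\eta,\Omega_t)$. The members of such a list with conditional probability below $a/\Lambda$ have total conditional probability at most $a$. So (\ref{bayes}) gives $\pi(\mathbf x|\mathcal H)\le2^{-J'}\Lambda/a$ except with probability $5a$.

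For $c_4$ large, $\log_2(\Lambda/a)\le c_5J/4$. Then $J'\ge c_5J$ and $\pi(\mathbf x|\mathcal H)\le2^{-3J'/4}$ hold together except with probability $6a$. By Markov's inequality, their conditional probability given $\mathcal H$ is at least $2/3$, except on values of $\mathcal H$ of total probability $18a$. Call the other values \emph{good}. At a good value, $J'\ge c_5J$, and the conditional law of $\mathbf x$ has entropy at least $\frac12J'\log2$.

\paragraph{Step 5: the resulting variance.}
Fix a good value of $\mathcal H$. Let $y_1,\dots,y_{J'}$ be the eigenvalues of $\Cov(\mathbf x|\mathcal H)$, so that $\sum y_i\le J'$. Adding independent uniform noise on $[-1,1]^{J'}$ to $\mathbf x$ gives differential entropy at least $\frac32J'\log2$. The Gaussian law maximizes entropy for a given covariance, so
\[
\sum_i\log(1+3y_i)\ge J'\{\log2-\log(\pi\mathrm e/6)\}\ge J'/3 .
\]
Since $\log(1+3y)\le3\{y\min(y,1)\}^{1/2}$, the Cauchy--Schwarz inequality gives $\sum_i\min(y_i,1)\ge J'/81$. Capping the eigenvalues at one therefore yields a matrix $\Pi$ with
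\[
0\preceq\Pi\preceq\Cov(\mathbf x|\mathcal H),\qquad\Pi\preceq I,\qquad\tr\Pi\ge J'/81 .
\]

Let $\mathbf z(\eta)$ list the values of $\zeta_\eta$ at the selected observations. The entry selected for $j$ depends on $\eta$ only through $\eta_j$. It can thus be written as $u_j+u_j'\eta_j$, where $u_j$ and $u_j'$ are determined by $O$ and
\[
u_j'=-J^{-s}\kappa'(Je-j+1)+O(J^{-s-1}).
\]
For large $J$, $J^{-s}/2\le|u_j'|\le cJ^{-s}$. Hence $F(\eta)=\|\Pi^{1/2}\mathbf z(\eta)\|$ extends to a convex function with Lipschitz constant $cJ^{-s}$. Under the uniform law, its mean square is at least $J^{-2s}\tr\Pi/4$.

By Talagrand's inequality, the median of $F$ is within $cJ^{-s}$ of its root mean square. The same inequality then gives $F^2\ge J^{1-2s}/c$ for all but a fraction $4\exp(-J/c)$ of the vectors $\eta$. The exceptional set is determined by $\mathcal H$. By (\ref{eta}), the probability that $\mathcal H$ is good and $\eta$ is exceptional is at most $5a+c2^B\exp(-J/c)$. This is at most $6a$ for $c_4$ large.

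Given $(\mathcal H,\eta)$, the first coordinate of $Y$ is a constant plus $\iota_\eta^{-1/2}\mathbf z(\eta)^T\mathbf x$. By the conditional independence in Step 3, its conditional variance is at least $F(\eta)^2/\iota_\eta$. Therefore
\[
\E\|Y\|^2\ge(1-24a)J^{1-2s}/c .
\]
Comparison with (\ref{up}) gives $\ell\log(1/\ell)\ge B^{-2s}/c$, and hence $\ell\ge c'B^{-2s}/\log B$. Letting $\ell$ decrease to the supremum completes the proof. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Allard, W. K. (1986). An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled. \emph{Proc. Sympos. Pure Math.} 44.

Berg, T., Ordentlich, O. and Shayevitz, O. (2023). Statistical inference with limited memory: a survey. arXiv:2312.15225.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10.

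Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50.

Boufounos, P. T. (2012). Universal rate-efficient scalar quantization. \emph{IEEE Trans. Inform. Theory} 58.

Braverman, M., Garg, S. and Woodruff, D. P. (2020). The coin problem with applications to data streams. \emph{Proc. FOCS}.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. \emph{SIAM J. Comput.} 41.

Chen, M., Hong, H., Luo, Y. and Zhang, Z. (2026). Online learning with semiparametric stochastic approximation. arXiv:2612.49820.

De Philippis, G. and Rindler, F. (2016). On the structure of $\mathcal A$-free measures and applications. \emph{Ann. of Math.} 184.

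Deng, Y., Li, S., Sun, L. and Zhang, B. (2025). Online survival analysis with quantile regression. arXiv:2507.15696.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39.

Fabes, E. B. and Rivi\`ere, N. M. (1966). Singular integrals with mixed homogeneity. \emph{Studia Math.} 27.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56.

Huang, Y., Ma, H., Zhang, B. and Zheng, Q. (2026). Censored quantile regression for streaming data. arXiv:2612.04839.

Jin, Z., Lin, D. Y., Wei, L. J. and Ying, Z. (2003). Rank-based inference for the accelerated failure time model. \emph{Biometrika} 90.

Quan, M. and Lin, Z. (2022). Optimal one-pass nonparametric estimation under memory constraint. arXiv:2208.08668.

Ritov, Y. and Wellner, J. A. (1988). Censoring, martingales, and the Cox model. \emph{Contemp. Math.} 80.

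Sherstov, A. A. (2012). The communication complexity of gap Hamming distance. \emph{Theory Comput.} 8.

Su, W., Yin, G., Zhang, J. and Zhao, X. (2023). Divide and conquer for accelerated failure time model with massive time-to-event data. \emph{Canad. J. Statist.} 51.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.

Tarkhan, A. and Simon, N. (2020). BigSurvSGD: big survival data analysis via stochastic gradient descent. arXiv:2003.00116.

Tsiatis, A. A. (1990). Estimating regression parameters using linear rank tests for censored data. \emph{Ann. Statist.} 18.

Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.

Xu, J., Ying, Z. and Zhao, N. (2020). Scalable estimation and inference with large-scale or online survival data. arXiv:2001.01434.

Ying, Z. (1993). A large sample study of rank estimation for censored regression data. \emph{Ann. Statist.} 21.

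Zeng, D. and Lin, D. Y. (2007). Efficient estimation for the accelerated failure time model. \emph{J. Amer. Statist. Assoc.} 102.
\par}
\end{document}
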